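# Path Recycling with Bounded Relative Variance in the Diffusion Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Path recycling evaluates a Monte Carlo transport model in many media by reweighting one stored set of detector hits. It breaks down when scattering is unknown and the mean free path $\varepsilon$ is small. We exhibit $p$-parameter families of media for which likelihood-ratio weights on photon paths have worst-case relative second moment at least $c\varepsilon^{-p}$, whatever reference measure is used.

We then remove this obstruction by changing what is stored. Compressed paths give a forward model that is exactly unbiased for the transport equation. Its relative variance, and its expected storage and work per recycled path, stay bounded as $\varepsilon\to0$. The bounds hold for detectors as small as one mean free path, at any fixed angular resolution. We assume a smooth bounded domain with vacuum boundary, bounded measurable absorption, and rotation-invariant scattering kernels that are bounded above and below and form a precompact set in a spatial $C^1$ norm. The media need not be close to one another. At a fixed signal-to-noise ratio, the number of stored paths per detector needed to approximate the Bayesian posterior is therefore independent of optical thickness.

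**Keywords:** linear transport; perturbation Monte Carlo; diffusion limit; importance sampling; Bayesian inverse problems

## 1 Introduction

Bayesian inversion of the transport equation requires detector responses for a great many media. Bal, Langmore and Marzouk [1] made this affordable by *path recycling*, a form of perturbation Monte Carlo [6]. Photons are simulated once, and the few that reach the detector are stored. For each new medium they are reweighted by a Radon-Nikodym derivative. The same weights are used to compute scattering Jacobians in optical tomography [7].

The weak point of the method is scattering. A photon crossing a medium with mean free path $\varepsilon$ collides about $\varepsilon^{-2}$ times, and each collision contributes a factor to its weight. The resulting loss of accuracy is studied in [11]. Theorem 3.2 below shows that a better reference measure cannot prevent it, because the paths identify the medium to accuracy $\varepsilon$. This excludes the strongly scattering regime, which is the relevant one for clouds and tissue.

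Our main result, Theorem 3.1, is that unbiased recycling is nevertheless possible in this regime. Under Assumptions 2.1, and over any family of media whose scattering kernels are precompact in a spatial $C^1$ norm, $n$ stored paths give relative mean square error $O(1/n)$. Evaluating a new medium takes $O(n)$ expected work. The constants are independent of $\varepsilon$, of the source, and of the position and size of the detector. This includes detection probabilities as small as $\varepsilon^d$.

The construction replaces a photon far from the boundary by a *packet*, which is a radial cloud of photons with uniform directions. Packets move by a rule that ignores the medium. The entire error of this rule is corrected by a rare event, in which the packet collapses to a photon. The central estimate, Theorem 2.1, shows that the number of medium-dependent events has a uniform geometric tail *even after conditioning on a detector hit*. The weight of a stored path is thus a product of $O(1)$ factors.

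Several ingredients are classical. The packet motion is a walk on spheres [9], the correctors come from the diffusion expansion [10], and photon flights use null collisions [13]. Theorem 2.1 is a kinetic analogue of the conditional gauge theorem [3]. For diffusions, variable coefficients can be confined to a few random events [2, 12], but applying this to transport incurs the error of the diffusion approximation. Transport schemes that aggregate collisions [4, 8] are also biased at positive $\varepsilon$. Multilevel corrections [14] address that bias for a given medium. We know of no earlier unbiased reweighting across scattering media with relative variance bounded uniformly in $\varepsilon$.

Section 2 constructs the compressed paths. Section 3 recycles them and compares them with physical paths. Section 4 treats the posterior. The longer proofs are in the appendices.

## 2 Compressed Photon Paths

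### 2.1 Basic setup

Let $R\subset\mathbb R^d$, $d\ge2$, be a bounded connected domain with smooth boundary and outward normal $\hat n$. Write $\operatorname{dist}(x)$ for the distance to $\partial R$. The unit sphere $\mathbb S$ has area $c_d$ and uniform probability measure $dv$. A bar denotes an average over $v$. Put $\Gamma_+=\{(x,v)\in\partial R\times\mathbb S: v\cdot\hat n\ge0\}$.

A *medium* is a pair $\gamma=(k,a)$ of Borel functions. A photon moves at unit speed, scatters from $v$ into $dv'$ at rate $\varepsilon^{-1}k(x,v\cdot v')\,dv'$, and is absorbed at rate $\varepsilon a(x)$. It stops at the time $\tau$ of absorption or first exit. The generator is

$$\mathcal L=v\cdot\nabla+\varepsilon^{-1}\mathcal C-\varepsilon a,\qquad \mathcal Cu(x,v)=\int k(x,v\cdot v')\,[u(x,v')-u(x,v)]\,dv'.$$

The forward model $F(\gamma)$ is the probability of exit through a nonempty Borel set $D\subset\Gamma_+$, the detector.

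**Assumptions 2.1.** Fix positive constants $k_-,k_+,L,a_+,\theta$.

(a) The kernel is $C^1$ in $x\in\bar R$, with $k_-\le k\le k_+$ and $|\nabla_xk|\le L$. Also $0\le a\le a_+$.

(b) The source is a probability measure on pairs $(x,v)$ such that $x+tv\in R$ for $0<t\le\varepsilon$.

(c) For every $(z,v_0)\in D$, the set
$$D_z=\{(x,v)\in D:\ |x-z|\le\varepsilon,\ v\cdot\hat n(x)\ge\theta\}$$
has $dS\,dv$ measure at least $\theta\varepsilon^{d-1}$.

A collimated beam entering at one boundary point at a fixed angle satisfies (b) for small $\varepsilon$. A boundary disk of any radius at least $\varepsilon$, with a fixed angular aperture, satisfies (c).

Unless stated otherwise, positive constants $c,C,\ldots$ depend only on $R,k_\pm,L,a_+,\theta$, and $\asymp$ means comparability up to such constants. Throughout, $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small constant of this kind. We use the norms

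$$\|k\|=\sup|k|+\sup|\nabla_xk|,\qquad \|\gamma\|=\|k\|+\sup|a|.$$

For bounded functions $\xi$ on $\Gamma_+$ and $h$ on $R$, set

$$u(x,v)=\mathbb E_{x,v}\Big\{\xi(X_\tau,V_\tau)\mathbf 1_{\rm exit}+\int_0^\tau h(X_t)\,dt\Big\}.\tag{1}$$

For fixed $\varepsilon$, this function is bounded, is Lipschitz along characteristics, and solves $\mathcal Lu=-h$.

By the Funk-Hecke formula, $\mathcal C$ acts on spherical harmonics of degrees one and two as multiplication by $-\Sigma_1$ and $-\Sigma_2$, where

$$\Sigma_1(x)=\int k\,(1-v\cdot v')\,dv',\qquad \Sigma_2(x)=\frac d{d-1}\int k\,(1-(v\cdot v')^2)\,dv'.$$

Both lie in $[k_-,k_+]$ and have gradients bounded by $L$. Put $\lambda=1/\Sigma_1$ and $\nu=1/(\Sigma_1\Sigma_2)$.

Given $f(x)$, let $J(x,v)$ differ from $v^T\nabla^2f\,v$ by a function of $x$ alone, and define

$$f^\pm=f\pm\varepsilon\lambda\, v\cdot\nabla f+\varepsilon^2\nu J.$$

Since $\mathcal CJ=-\Sigma_2(v^T\nabla^2f\,v-\Delta f/d)$, substitution gives the exact identity

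$$(\pm v\cdot\nabla+\varepsilon^{-1}\mathcal C)f^\pm=\frac{\varepsilon\lambda}{d}\Delta f+\varepsilon(v\cdot\nabla\lambda)(v\cdot\nabla f)\pm\varepsilon^2v\cdot\nabla(\nu J).\tag{2}$$

### 2.2 The algorithm

#### 2.2.1 One packet step

Let $b(y)$ be the probability density proportional to $(1-|y|^2)_+$, and put $b_t=t^{-d}b(\cdot/t)$. The *packet* $(x,t)$ represents a photon with position density $b_t(\cdot-x)$ and an independent uniform direction.

A step of scale $s$ tries to replace $(x,t)$ by $(x+3s\hat v,s)$, with $\hat v$ uniform on $\mathbb S$. After averaging over $\hat v$, the new position has a radial density $b_s^*$, supported at distances between $2s$ and $4s$ from $x$.

We now define the correction. On the ball $\mathcal B=B(x,4s)$ write $\rho=|y-x|$, $\hat y=(y-x)/\rho$ and $\rho_t=\max(\rho,t)$. All radial functions are centered at $x$. For a constant $K$, set

$$m=K\big(\varepsilon\rho_t^{-d-1}+\rho_t^{1-d}\big),\qquad \kappa=2\int_{\mathcal B}m,\qquad g=(1-\kappa)b_s^*+m-b_t,$$

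$$\alpha(\rho)=\int_0^1g(\sigma\rho)\sigma^{d-1}d\sigma,\qquad f(\rho)=-\int_\rho^{4s}\sigma\alpha(\sigma)\,d\sigma,\qquad J=\rho\alpha'(\rho)(v\cdot\hat y)^2.$$

Then $\rho\alpha'=g-d\alpha$, $\Delta f=g$ and $v^T\nabla^2f\,v=\alpha+J$. None of these functions depends on the medium.

Let $\Pi$ be the equal mixture of two laws for $(y,v)$. In the first, $y$ has density $2m/\kappa$ and $v$ is uniform. In the second, $y$ is uniform on $\partial\mathcal B$ and $v$ has density $d\,(v\cdot\hat y)^2$.

With $\varphi=f^-$, define inside $\mathcal B$

$$e=\Big(\frac{\lambda(y)}{\lambda(x)}-1\Big)g+\frac d{\lambda(x)}\Big[(v\cdot\nabla\lambda)(v\cdot\nabla f)-\varepsilon v\cdot\nabla(\nu J)-a\varphi\Big],$$

$$G_\gamma=1+\frac em,\qquad \Phi=\frac{d\,\bar\varphi}{\varepsilon\lambda(x)},\qquad G^{\rm abs}_\gamma=\frac{\varepsilon a\Phi}{m}.$$

On $\partial\mathcal B$ put $G^{\rm abs}_\gamma=0$ and

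$$G_\gamma=\frac1{\lambda(x)}\Big[\lambda(y)+\varepsilon\nu(y)\frac{\alpha'(4s)}{|\alpha(4s)|}\,v\cdot\hat y\Big].$$

**Lemma 2.1.** *There are constants $K$, $A\ge1$ and $s_0$ with the following properties. Suppose that $\bar{\mathcal B}\subset R$, $A\varepsilon\le s\le s_0$ and $A\varepsilon\le t\le3s/2$. Then:*

*(i) $\kappa\le\min\{1/2,\ C(s+\varepsilon/t)\}$. Also $\Phi\ge0$, and $\Phi\ge cs^{2-d}/\varepsilon$ on $B(x,s)$.*

*(ii) $G_\gamma\in[\frac12,\frac32]$, $G_\gamma^{\rm abs}\in[0,\frac12]$, and $\int(G_\gamma+G_\gamma^{\rm abs})\,d\Pi=1$.*

*(iii) Every $u$ of the form (1) satisfies*

$$\int b_t\bar u=(1-\kappa)\int b_s^*\bar u+\kappa\int G_\gamma u\,d\Pi+\int_{\mathcal B}\Phi h.\tag{3}$$

*(iv) $|G_\gamma-G_{\gamma'}|\le C\|\gamma-\gamma'\|$, and $G_{(k,a)}\le G_{(k,0)}+C\varepsilon$.*

The proof is in Appendix A.

#### 2.2.2 The compressed chain

Set $\Lambda=2(k_++a_+)$ and $s(x)=\min\{\operatorname{dist}(x)/10,\ s_0\}$, and require $A\varepsilon_0\le s_0$. A state of the chain is a photon $(x,v)$, an *isotropic point* $x$, or a packet $(x,t)$. An isotropic point is a photon whose uniform direction has not yet been drawn. The chain starts from the source.

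In Algorithm 1, a flight from an isotropic point $x$ ends in a reset at $y$ with sub-probability density

$$p_0(y-x)=\frac{k_-}{2\varepsilon}\,\frac{e^{-\Lambda|y-x|/\varepsilon}}{c_d|y-x|^{d-1}}.$$

The constant $q_0=k_-Ae^{-\Lambda A}/(2c_d\max b)$ satisfies $q_0b_{A\varepsilon}\le p_0$.

---

**Algorithm 1** One step of the compressed chain

*From a photon $(x,v)$, or from an isotropic point $x$ after drawing $v$:*

1. Fly for an exponential length of rate $\Lambda/\varepsilon$. If $\partial R$ is reached, **exit**.
2. Otherwise, at the endpoint $y$, draw $v'$ uniformly and $\upsilon\sim\mathcal U[0,\Lambda]$. Write $k=k(y,v\cdot v')$.
   - If $\upsilon<k_-/2$, **reset** to the isotropic point $y$.
   - If $k_-/2\le\upsilon<k$, **scatter** to $(y,v')$.
   - If $k\le\upsilon<k+\varepsilon^2a(y)$, **absorb**.
   - Otherwise make a **null collision**, with new state $(y,v)$.
3. Suppose the step began at an isotropic point with $s(x)\ge A\varepsilon$ and ended in a reset. With probability $q_0b_{A\varepsilon}(y-x)/p_0(y-x)$, replace the new state by the packet $(x,A\varepsilon)$.

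*From a packet $(x,t)$, with $s=s(x)$:*

4. If $s<A\varepsilon$, **open** the packet: go to an isotropic point drawn from $b_t(\cdot-x)$.
5. Otherwise, with probability $1-\kappa$, **move** to $(x+3s\hat v,s)$, with $\hat v$ uniform.
6. With the remaining probability $\kappa$, **collapse**. Draw $(y,v)\sim\Pi$. Accept it as a photon with probability $G_\gamma/2$, absorb with probability $G^{\rm abs}_\gamma/2$, and otherwise draw again.

---

The function $s(\cdot)$ is $\frac1{10}$-Lipschitz. Hence a packet $(x,t)$ produced by a move satisfies $t\ge A\varepsilon$ and

$$s(x)/2\le t\le 3s(x)/2.\tag{4}$$

Lemma 2.1 therefore applies whenever lines 5 and 6 are used. By part (ii), a collapse produces a photon with sub-probability law $G_\gamma\Pi$.

### 2.3 Chain analysis

Let $\mathrm P_\gamma$ be the law of the compressed chain. We also write $D$ for the event of exit through the detector.

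**Lemma 2.2.** *The compressed chain terminates almost surely and has the same exit law as the physical photon. In particular, $\mathrm P_\gamma[D]=F(\gamma)$.*

Let $N$ be the number of flights plus the number of collapses. These *counted* steps are the only ones that consult the medium.

Choose a maximal $3\varepsilon$-separated set $\{z_i\}$ in the spatial projection of $D$, and put

$$I(x)=\varepsilon^{d-1}\sum_i\frac{\operatorname{dist}(x)+\varepsilon}{(|x-z_i|+\varepsilon)^d}.$$

Let $I_0$ be the average of $I$ over the source. It does not depend on the medium.

**Theorem 2.1.** *Under Assumptions 2.1 there is a constant $\eta>0$ such that, for every medium with $a=0$,*

$$cI_0\le\mathrm P_\gamma[D]\le\mathbb E_\gamma\{e^{\eta N}\mathbf 1_D\}\le CI_0.$$

Both results are proved in Appendix A. The theorem uses the barrier estimates of Appendix B.

## 3 Path Recycling in the Diffusive Regime

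### 3.1 Path measures and weights

A compressed path $\omega$ records the states, flight directions, proposals $v'$ and outcome types. It omits the variables $\upsilon$ and the rejected draws in line 6.

On paths that exit, $\mathrm P_\gamma$ has a density $Z_\gamma(\omega)$ with respect to a medium-independent measure. This density is a product of at most $N$ factors:

| Event | Factor |
|---|---|
| scatter at $y$ | $k(y,v\cdot v')-k_-/2$ |
| null collision at $y$ | $\Lambda-k(y,v\cdot v')-\varepsilon^2a(y)$ |
| collapse to $(y,v)$ | $G_\gamma(y,v)$ |

All factors are bounded above and below by positive constants. The first two do not increase with $a$. Lemma 2.1(iv) therefore gives

$$\Big|\log\frac{Z_\gamma}{Z_{\gamma'}}\Big|\le C_1\|\gamma-\gamma'\|N,\qquad \log\frac{Z_{(k,a)}}{Z_{(k',0)}}\le C_1(\|k-k'\|+\varepsilon)N.\tag{5}$$

Put $\delta_0=\eta/(8C_1)$, and require $\varepsilon_0\le\delta_0$.

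Let $\mathcal F$ be a family of media whose scattering kernels form a totally bounded set for $\|\cdot\|$. For example, the kernels may range over any bounded subset of $C^2(\bar R\times[-1,1])$ that satisfies Assumptions 2.1(a). No compactness is required of the absorption, so plumes with sharp edges, as in [1], are allowed.

Choose a $\delta_0$-net $k_1,\dots,k_M$ among the kernels. Its size $M$ does not depend on $\varepsilon$. With $\gamma_j=(k_j,0)$, define the reference measure and weights by

$$\mathrm P=\frac1M\sum_{j=1}^M\mathrm P_{\gamma_j},\qquad W_\gamma=\frac{Z_\gamma}{M^{-1}\sum_jZ_{\gamma_j}}.$$

On exit paths, $W_\gamma=d\mathrm P_\gamma/d\mathrm P$. The denominator is computed once and stored, and all moves are discarded. Each remaining factor needs a bounded number of stored reals, together with values of $k,a,\Sigma_i,\nabla\Sigma_i$ at one or two points. We count each such evaluation as one operation.

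### 3.2 The forward model

Draw paths from $\mathrm P$ until $n\ge3$ of them have hit the detector. Store these hits $\omega^1,\dots,\omega^n$, and let $n_{\max}$ be the total number of paths drawn. Define

$$F_n(\gamma)=\frac{n-1}{n_{\max}-1}\cdot\frac1n\sum_{i=1}^nW_\gamma(\omega^i).\tag{6}$$

This is the estimator (24) of [1], applied to compressed paths and using Haldane's estimate [5] of the hit probability.

**Theorem 3.1.** *Let Assumptions 2.1 hold, let $\mathcal F$ be as above, and let $0<\varepsilon\le\varepsilon_0$. For all $\gamma,\gamma'\in\mathcal F$:*

*(i) $\mathbb E\{F_n(\gamma)\}=F(\gamma)$.*

*(ii) The variances satisfy*

$$\operatorname{Var}\{F_n(\gamma)\}\le\frac{CM}{n}F(\gamma)^2,\qquad \operatorname{Var}\{F_n(\gamma)-F_n(\gamma')\}\le\frac{CM}{n}\|\gamma-\gamma'\|^2F(\gamma)^2.$$

*(iii) $\mathrm P[N>j\mid D]\le Ce^{-\eta j}$ for all $j$. The expected storage, and the expected work to evaluate $F_n$ at a new medium, are therefore at most $Cn$.*

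See Appendix A for the proof.

**Remark 3.1.** The theorem concerns the cost of recycling. The one-time generation stage still uses $n/\mathrm P[D]$ trials on average, as in [1].

### 3.3 Comparison with physical paths

Now let $\mathrm Q$ be a reference law on physical photon paths that dominates, on $D$, the path laws under consideration. Let $W$ be the likelihood ratio of the law in medium $\gamma$. The relative second moment of a stored weight is

$$\mathcal R(\gamma;\mathrm Q)=\frac{\mathbb E_{\mathrm Q}\{W^2\mid D\}}{\mathbb E_{\mathrm Q}\{W\mid D\}^2}.$$

Fix $p\ge1$. Let $\phi_2,\dots,\phi_p$ be even polynomials that are orthonormal and centered for the law of $v\cdot v'$ under $dv'$. Consider the homogeneous nonabsorbing media

$$k_\vartheta(\mu)=\frac{1+\sum_{i=2}^p\vartheta_i\phi_i(\mu)}{1+\vartheta_1}.$$

Here $\vartheta$ ranges over a fixed cube about $0$, small enough that $\frac12\le k_\vartheta\le2$. For $p=1$, only the scattering coefficient varies.

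**Theorem 3.2.** *Take an isotropic source at a fixed $x_0\in R$ and any detector satisfying Assumptions 2.1(c). Allow constants, including $\varepsilon_0$, to depend also on $p$, $x_0$ and the cube. Then every such $\mathrm Q$ satisfies*

$$\sup_\vartheta\mathcal R(k_\vartheta;\mathrm Q)\ge c\,\varepsilon^{-p}.$$

*If $\mathrm Q$ is the physical path law of $k_{\vartheta'}$, then*

$$\mathcal R(k_\vartheta;\mathrm Q)\ge c\exp\big(c|\vartheta-\vartheta'|^2/\varepsilon^2\big).$$

The proof is in Appendix A. For the same source, detector and media, Theorem 3.1 gives a bound independent of $\varepsilon$.

## 4 Use in an Inverse Problem

Consider $\ell$ source-detector pairs satisfying Assumptions 2.1. The data are

$$Y_i=F^i(\gamma)+\sigma_iE_i,\qquad i=1,\dots,\ell,$$

where the $E_i$ are independent standard Gaussians. Give $\gamma\in\mathcal F$ any prior under which the coefficients are jointly measurable. Suppose that $F^i(\gamma)\le \mathrm{SNR}\cdot\sigma_i$ on $\mathcal F$. Let $\pi_\infty$ be the exact posterior, and let $\pi_n$ be the posterior obtained by replacing each $F^i$ with (6).

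**Corollary 4.1.** *Averaging over the stored paths, and over data drawn from the prior and the exact model,*

$$\mathbb E\,\|\pi_n(\cdot\mid Y)-\pi_\infty(\cdot\mid Y)\|_{TV}\le C\cdot\mathrm{SNR}\sqrt{\ell M/n}.$$

*Proof.* Fix the stored paths. The total variation distance between two Gaussians with identity covariance is at most half the distance between their means. The exact and approximate joint laws of $(\gamma,Y)$ thus differ by at most half the prior mean of

$$\Big(\sum_i\sigma_i^{-2}\big(F_n^i(\gamma)-F^i(\gamma)\big)^2\Big)^{1/2}.$$

The mean distance between the conditional laws given $Y$ is at most twice the distance between the joint laws. Now average over the paths and use Jensen's inequality with Theorem 3.1. □

## 5 Conclusions and Outlook

Path recycling fails in thick media because physical paths carry too much information about the medium. Compressed paths preserve the exit law exactly and depend on the medium through a number of events with a uniform geometric tail. This remains true for the rare paths that reach a small detector.

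The result concerns scaling, and we report no numerical experiments. The constants are not optimized. In particular, $q_0$ is exponentially small in $A$, and $M$ may be very large. A practical code would need a more efficient way to form packets. Reflecting boundaries, time-resolved data and discontinuous scattering kernels are not covered. Discontinuous kernels seem to require packets that can straddle an interface.

## A Proofs

*Proof of Lemma 2.1.* Integration gives $\kappa\le CK(s+\varepsilon/t)$. Assume for now that $\kappa\le\frac12$, $\varepsilon\le t$ and $s\le1$. Until $K,A,s_0$ are chosen, the constants below do not depend on them.

**Size.** The function $m$ is nonincreasing, is constant on $[0,t]$, and has mass at most one. Hence $m\le C\rho_t^{-d}$. Also $|m'|\le(d+1)m/\rho_t$. By scaling $b_t$ and $b_s^*$,

$$|g|\le C\rho_t^{-d},\qquad |g'|\le C\rho_t^{-d-1}.$$

The same bounds hold for $\alpha$ and $\alpha'$. For $\rho\le t$, this follows from the integral defining $\alpha$. For $\rho\ge t$, use $\int|g|\le2$ and

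$$c_d\rho^d\alpha(\rho)=\int_{B(x,\rho)}g,\qquad \rho\alpha'=g-d\alpha.\tag{7}$$

Thus $\varphi$ is Lipschitz in $y$, and

$$|f|+|\nabla f|+|\varphi|\le C\rho_t^{1-d},\qquad |J|\le C\rho_t^{-d},\qquad|\nabla J|\le C\rho_t^{-d-1}.$$

Inserting these bounds gives

$$|e|+|\varepsilon a\Phi|\le C_2\big(\varepsilon\rho_t^{-d-1}+\rho_t^{1-d}\big).\tag{8}$$

**Signs.** For $t\le\rho\le4s$, we have $g\ge0$, and the integral in (7) is at most $-\kappa/2$. So $\alpha<0$ and $\alpha'\ge0$ there. On $[0,t]$, the function $g$ is nondecreasing, so again $\alpha'\ge0$, and hence $\alpha<0$. It follows that $f\ge0$, $J\ge0$ and

$$\bar\varphi\ge f\ge0,\qquad \varphi\ge-C\varepsilon\rho_t^{1-d}.\tag{9}$$

For $3s/2\le\rho\le2s$, the integral in (7) is at most $-3/4$. Hence $f\ge cs^{2-d}$ for $\rho\le s$.

At $\rho=4s$ that integral equals $-\kappa/2$. Since $m$ is nonincreasing,

$$g(4s)=m(4s)\le\frac{\kappa}{2|\mathcal B|}=d|\alpha(4s)|.$$

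Thus $\alpha'(4s)/|\alpha(4s)|\le d/(2s)$, and $G_\gamma=1+O(s+\varepsilon/s)$ on $\partial\mathcal B$.

Now take $K=2C_2$. Then take $A$ large and $s_0$ small, so that $\kappa\le\frac12$ and $|G_\gamma-1|\le\frac12$ on $\partial\mathcal B$. This proves (i) and the bounds in (ii).

**The identity.** Put $\tilde\varphi=d\,\varphi/(\varepsilon\lambda(x))$. By (2),

$$(-v\cdot\nabla+\varepsilon^{-1}\mathcal C-\varepsilon a)\tilde\varphi=g+e.$$

Multiply $\mathcal Lu=-h$ by $\tilde\varphi$ and integrate by parts along characteristics. Since $\mathcal C$ is symmetric,

$$0=\int_{\mathcal B}\!\int(g+e)u\,dv\,dy+\int_{\partial\mathcal B}\!\int\tilde\varphi\,u\,(v\cdot\hat y)\,dv\,dS+\int_{\mathcal B}\Phi h.$$

On $\partial\mathcal B$ we have $f=0$, and therefore

$$\tilde\varphi\,(v\cdot\hat y)=4s|\alpha(4s)|\;d\,(v\cdot\hat y)^2\,G_\gamma.$$

Moreover $4s|\alpha(4s)|\,|\partial\mathcal B|=\kappa/2$. Substituting the definition of $g$ gives (3). The choice $\xi=1$, $h=\varepsilon a$ gives $u=1$, and (3) then yields the normalization in (ii).

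**Dependence on the medium.** The functions $\lambda,\nu,\nabla\lambda,\nabla\nu$ depend Lipschitz-continuously on $k$. The ratio $\lambda(y)/\lambda(x)$ equals one at $y=x$, so it changes by at most $C\rho\|k-k'\|$. The estimates leading to (8) therefore give $|e_\gamma-e_{\gamma'}|\le Cm\|\gamma-\gamma'\|$. The corresponding bound on $\partial\mathcal B$ is immediate. Finally, absorption adds $-d\,a\varphi/(\lambda(x)m)$ to $G_\gamma$ inside the ball, and this is at most $C\varepsilon$ by (9). □

*Proof of Lemma 2.2.* Let $u$ be as in (1). For a state $\zeta$, let $U(\zeta)$ be the mean of $u$ under the photon law that $\zeta$ represents. Put $U=\xi$ after exit and $U=0$ after absorption. If $\zeta'$ is the next state, then

$$U(\zeta)=\mathbb E\{U(\zeta')\mid\zeta\}+H(\zeta),\tag{10}$$

where $H$ is defined as follows.

- For a flight, $H$ is the expected integral of $h$ along it. Lines 1 and 2 reproduce the physical rates, so (10) is the Markov property. Line 3 replaces the measure $q_0b_{A\varepsilon}(y-x)\,dy$ of isotropic points by a packet with the same total value.
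- For an opening, $H=0$.
- For any other packet step, $H=\int\Phi h$, by (3).

Fix $\varepsilon$. Every flight exits with probability at least $e^{-\Lambda\operatorname{diam}(R)/\varepsilon}$, and $\kappa\ge c\varepsilon$. So the chain terminates almost surely. For $h=0$, (10) makes $U$ a bounded martingale along the chain. The mean of $\xi$ at exit is therefore the same as for the physical photon. □

*Proof of Theorem 2.1.* Fix $z\in\partial R$. Appendix B constructs functions $\Psi=\Psi_z$ and $V$ with

$$\Psi\asymp\frac{w}{(|x-z|+\varepsilon)^d},\qquad V=w^{-3/2}+\varepsilon^{1/2}w^{-5/2},\qquad w\asymp\operatorname{dist}(x)+\varepsilon.$$

In particular, $\Psi(y)\asymp\Psi(x)$ when $|y-x|\le C\varepsilon$ or $|y-x|\le0.4\operatorname{dist}(x)$.

Take $\xi=\Psi$ and $h=\varepsilon V\Psi$ in (1). By Lemma B.1, $U(\zeta)\asymp\Psi(x)$ for every state with position or center $x$.

Form a new chain, with law $\mathrm P^*$, by multiplying each transition probability by $U(\zeta')/U(\zeta)$. By (10), this chain is killed at $\zeta$ with probability $H(\zeta)/U(\zeta)$. Say that it *stops* when it exits or is killed. We claim that from any state, with $\mathrm P^*$-probability at least $c$, it stops after at most three more counted steps.

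**(a) A photon or isotropic point with $\operatorname{dist}(x)\le12A\varepsilon$.** Along the first $\varepsilon$ of flight, $h\ge c\Psi(x)/\varepsilon$. The drawn flight length exceeds $\varepsilon$ with probability $e^{-\Lambda}$. On that event, either the photon exits within distance $\varepsilon$, where $U\ge c\Psi(x)$, or it accumulates $\int h\ge c\Psi(x)$. Thus the new chain stops at this step with probability at least $c$.

**(b) A packet produced by a move.** If it is not opened, then $w\asymp s$ on its ball. By Lemma 2.1(i) and (4),

$$\frac{H(\zeta)}{U(\zeta)}\ge cs^2V(x)\ge c\big(s^{1/2}+(\varepsilon/s)^{1/2}\big)\ge c\kappa.$$

The $\mathrm P^*$-probability of collapse is at most $C\kappa$. A run of consecutive moves ends almost surely, in killing, collapse or opening. Summing over the steps of the run shows that collapse is at most $C$ times as likely as killing. So the run ends in killing or opening with probability at least $c$. An opening produces a state of type (a), since it occurs only when $\operatorname{dist}(x)<10A\varepsilon$ and $t<\frac32A\varepsilon$.

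**(c) Any other state.** From a photon with $\operatorname{dist}(x)>12A\varepsilon$, consider three successive steps: a flight of length at most $\varepsilon$ ending in a reset, the formation of a packet, and a move. Their joint probability is at least

$$(1-e^{-\Lambda})\,\frac{k_-}{2\Lambda}\cdot q_0\cdot\frac12 .$$

Along these steps $U$ changes by a bounded factor, so their $\mathrm P^*$-probability is also at least $c$. They lead to a state of type (b) after two counted steps. From an isotropic point omit the first step, and from a newly formed packet omit the first two.

This proves the claim. The strong Markov property gives $\mathrm P^*[N\ge4j]\le(1-c)^j$. For small $\eta$, and an initial state $\zeta_0=(x,v)$, it follows that

$$\mathbb E_\gamma\{e^{\eta N}\Psi_z(X_{\rm exit})\}=U(\zeta_0)\,\mathbb E^*\{e^{\eta N}\mathbf 1_{\rm exit}\}\le C\Psi_z(x).$$

Every point of $D$ lies within $3\varepsilon$ of some $z_i$, so $\mathbf 1_D\le C\varepsilon^{d-1}\sum_i\Psi_{z_i}$ on $\Gamma_+$. Summing over $i$ and averaging over the source gives the upper bound. The sets $D_{z_i}$ are disjoint, so Lemma B.2 and Lemma 2.2 give the lower bound. □

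*Proof of Theorem 3.1.* Apply Theorem 2.1 to each $\gamma_j$. This gives $\mathrm P[D]\asymp I_0$ and $\mathbb E_{\mathrm P}\{e^{\eta N}\mid D\}\le C$, which proves (iii).

Given $\gamma=(k,a)$, choose $j$ with $\|k-k_j\|\le\delta_0$. The first bound in (5) and Jensen's inequality give

$$F(\gamma)=\mathrm P_{\gamma_j}[D]\;\mathbb E_{\gamma_j}\Big\{\frac{Z_\gamma}{Z_{\gamma_j}}\,\Big|\,D\Big\}\ge cI_0\exp\big(-C\,\mathbb E_{\gamma_j}\{N\mid D\}\big)\ge cI_0.\tag{11}$$

The second bound in (5) gives $(Z_\gamma/Z_{\gamma_j})^2\le e^{\eta N/2}$. The denominator of $W_\gamma$ is at least $Z_{\gamma_j}/M$. Hence

$$\mathbb E_{\mathrm P}\{(1+N^2)W_\gamma^2\mathbf 1_D\}\le M\,\mathbb E_{\gamma_j}\{(1+N^2)e^{\eta N/2}\mathbf 1_D\}\le CMI_0.\tag{12}$$

By (5), we also have

$$|W_\gamma-W_{\gamma'}|\le C_1\|\gamma-\gamma'\|\,N\,(W_\gamma+W_{\gamma'}).\tag{13}$$

The stored paths are i.i.d. with law $\mathrm P[\cdot\mid D]$ and are independent of $n_{\max}$. Since $n_{\max}$ is negative binomial,

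$$\mathbb E\frac{n-1}{n_{\max}-1}=\mathrm P[D],\qquad \mathbb E\frac{(n-1)(n-2)}{(n_{\max}-1)(n_{\max}-2)}=\mathrm P[D]^2.$$

The first identity and Lemma 2.2 prove (i). The second bounds the second moment of the prefactor in (6) by $\frac{n-1}{n-2}\mathrm P[D]^2$. Consequently, if $W_\gamma$ in (6) is replaced by any square-integrable path function $X$, the variance is at most

$$\frac5n\,\mathrm P[D]\;\mathbb E_{\mathrm P}\{X^2\mathbf 1_D\}.$$

Take $X=W_\gamma$ and then $X=W_\gamma-W_{\gamma'}$. Estimates (11)–(13) prove (ii). □

*Proof of Theorem 3.2.* Write $\mathrm Q_\vartheta$ for the physical path law. First run the photon in all of $\mathbb R^d$. Let $T_j$ and $\mu_j$ be its flight lengths and scattering cosines. The vectors

$$\big(T_j/\varepsilon-1,\ \phi_2(\mu_j),\dots,\phi_p(\mu_j)\big)$$

are i.i.d., with mean $\vartheta$ and a uniformly bounded exponential moment. Since $k_\vartheta$ is even, the collision positions form a martingale, with increments of mean square $O(\varepsilon^2)$.

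Put $j_0=\lfloor c_0\varepsilon^{-2}\rfloor$. Let $A_\vartheta$ be the event that the first $j_0$ flights stay in $B(x_0,\operatorname{dist}(x_0)/2)$ and that the average of the first $j_0$ vectors is within $C_0\varepsilon$ of $\vartheta$. For $c_0$ small and then $C_0$ large, the inequalities of Doob and Chebyshev give $\mathrm Q_\vartheta[A_\vartheta]\ge\frac12$.

On this ball $I(x)\asymp I(x_0)$. Theorem 2.1, Lemma 2.2 and the Markov property at collision $j_0$ therefore give

$$\mathrm Q_{\vartheta'}[A_\vartheta\mid D]\asymp\mathrm Q_{\vartheta'}[A_\vartheta]\qquad\text{for all }\vartheta,\vartheta'.$$

By the Cauchy-Schwarz inequality,

$$\mathcal R(k_\vartheta;\mathrm Q)\ge\frac{\mathrm Q_\vartheta[A_\vartheta\mid D]^2}{\mathrm Q[A_\vartheta\mid D]}\ge\frac c{\mathrm Q[A_\vartheta\mid D]}.$$

A grid of spacing $3C_0\varepsilon$ gives at least $c\varepsilon^{-p}$ disjoint events $A_\vartheta$. One of them has $\mathrm Q[A_\vartheta\mid D]\le C\varepsilon^p$, which proves the first claim.

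For the second, Bernstein's inequality gives $\mathrm Q_{\vartheta'}[A_\vartheta]\le C\exp(-cj_0|\vartheta-\vartheta'|^2)$ when $|\vartheta-\vartheta'|\ge2C_0\varepsilon$. Otherwise the claim follows from $\mathcal R\ge1$. □

## B Barrier estimates for a small detector

This appendix concerns the physical photon with $a=0$.

Let $\varrho$ be a smooth function on $\mathbb R^d$ with bounded derivatives, positive in $R$, and equal to the inward signed distance near $\partial R$. Fix $z\in\partial R$. For a constant $B\ge1$, put

$$z^*=z+B\varepsilon\hat n(z),\qquad r=|x-z^*|,\qquad w=\varrho+B\varepsilon,$$

$$\Psi=wr^{-d},\qquad V=w^{-3/2}+\varepsilon^{1/2}w^{-5/2}.$$

We take $\varepsilon_0$ small after choosing $B$. Then $w(z^*)=0$, so $B\varepsilon\le w\le Cr$ on $\bar R$. Once $B$ is fixed, $r\asymp|x-z|+\varepsilon$. All constants are uniform in $z$.

**Lemma B.1.** *For a suitable constant $B$, the function (1) with $\xi=\Psi$ and $h=\varepsilon V\Psi$ satisfies $u\asymp\Psi$.*

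*Proof.* Until $B$ is chosen, constants do not depend on it. For smooth $f$, take $J=v^T\nabla^2f\,v$ and write

$$\mathcal Df=\frac d{\varepsilon\lambda}\mathcal Lf^+,\qquad E=w^{-1}+\varepsilon w^{-3}.$$

Note that

$$E\le(w^{1/2}+B^{-1/2})V.\tag{14}$$

For $f=w^pr^{-q}$ with fixed exponents, we have $|\nabla^jf|\le Cfw^{-j}$ for $j\le3$. In particular, $|f^+-f|\le Cf/B$. We also have $|\nabla w|^2=1+O(w)$, and Taylor's formula gives $\nabla w(x)\cdot(x-z^*)=w+O(r^2)$. Thus (2) yields

$$\mathcal D(w^pr^{-q})=w^pr^{-q}\Big[\frac{p(p-1)}{w^2}+\frac{q(q+2-d-2p)}{r^2}+O(E)\Big].\tag{15}$$

In particular, $\mathcal D\Psi=O(E\Psi)$. Define

$$\Theta=\Psi\Big[M_1r^{1/2}-w^{1/2}+(\varepsilon/w)^{1/2}-M_1(\varepsilon/r)^{1/2}\Big].$$

By (15), up to an error $O(E)$, the ratio $\mathcal D\Theta/\Psi$ equals

$$-\frac{M_1(d-\frac12)}{2r^{3/2}}-\frac3{4w^{3/2}}+\frac{d\,w^{1/2}}{r^2}+\varepsilon^{1/2}\Big[-\frac1{4w^{5/2}}+\frac d{w^{1/2}r^2}-\frac{M_1(d+\frac12)}{2r^{5/2}}\Big].$$

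The two positive terms are controlled by

$$w^{1/2}r^{-2}\le Cr^{-3/2},\qquad d\,w^{-1/2}r^{-2}\le\tfrac18w^{-5/2}+Cr^{-5/2}.$$

Fix $M_1$ large enough to absorb the terms in $r$. Then, for a constant $C_*$,

$$|\Theta|\le C_*\Psi,\qquad -CV\Psi\le\mathcal D\Theta\le-\tfrac18V\Psi+CE\Psi.\tag{16}$$

We also need a barrier in the interior. Let $\chi_0$ solve $-\Delta\chi_0=1$ with zero boundary values, and set $K_1=\sup d|\nabla\lambda|/\lambda$, the supremum being taken over all admissible media. For $\beta\ge1+K_1^2$, the function $\chi=1-e^{-\beta\chi_0}$ satisfies

$$\Delta\chi+K_1|\nabla\chi|=\beta e^{-\beta\chi_0}\big(-1-\beta|\nabla\chi_0|^2+K_1|\nabla\chi_0|\big)\le-c.$$

After rescaling $\chi$, and for small $\varepsilon$, we obtain

$$0\le\chi\le C\varrho,\qquad|\chi^+-\chi|\le C\varepsilon,\qquad-C\le\mathcal D\chi\le-1.\tag{17}$$

Set $f=(C_*+1)\Psi+\Theta+M_2\chi$. By (14) and (16), there is $w_0>0$ such that, for $B$ large, $\mathcal Df\le-V\Psi/16$ on $\{w\le w_0\}$. On $\{w\ge w_0\}$ the functions $\Psi,V,E$ are bounded independently of $B$. A large $M_2$, independent of $B$, gives the same inequality there. Since $V\Psi\ge c$ everywhere, we also have $\mathcal Df\ge-CV\Psi$.

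Finally, $\Psi\ge cw\ge cB\varepsilon$. Thus $\Psi\le f\le C\Psi$ and $|f^+-f|\le C\Psi/B$. For $B$ large,

$$f^+\asymp\Psi,\qquad-\mathcal Lf^+\asymp\varepsilon V\Psi.$$

Dynkin's formula represents $f^+$ by its exit values and the source $-\mathcal Lf^+$. Comparing with (1) gives $u\asymp f^+\asymp\Psi$. □

**Lemma B.2.** *Let $z$ lie in the spatial projection of $D$. A photon starting at a pair $(x,v)$ allowed by Assumptions 2.1(b) exits through $D_z$ with probability at least $c\varepsilon^{d-1}\Psi(x)$.*

*Proof.* Changing the constant $B$ changes $\Psi$ only by a bounded factor, so we may enlarge $B$ and decrease $w_0$.

**A subsolution.** Put

$$f=\Psi-\frac{\Theta}{2C_*}-3B\varepsilon r^{-d}.$$

We have $B\varepsilon r^{-d}\le\Psi$, with equality on $\partial R$. For $B$ large it follows that

$$f^+\le0\ \text{ on }\partial R,\qquad f^+\ge\Psi/8\ \text{ where }w\ge24B\varepsilon.$$

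By (14)–(16), for $w_0$ small and $B$ large,

$$\mathcal Df\ge cV\Psi-6dB\varepsilon r^{-d-2}\qquad\text{on }\{w\le w_0\}.$$

Now $V\Psi\ge c\varepsilon^{1/2}r^{-d-3/2}$. The right side is therefore nonnegative when $r\ge M_3\varepsilon$, for a large constant $M_3$. Define

$$R_z=\{x\in R:r\le M_3\varepsilon\},\qquad R_0=\{x\in R:w\ge w_0\}.$$

Bounding the terms of (15) directly on these two sets gives

$$\mathcal Lf^+\ge-C\varepsilon^{-d}\mathbf 1_{R_z}-C\varepsilon\mathbf 1_{R_0}.\tag{18}$$

**Time spent near $z$.** Let

$$\mathcal T(x,v)=\varepsilon^{-d}\,\mathbb E_{x,v}\int_0^\tau\mathbf 1_{R_z}(X_t)\,dt.$$

By (17) and Dynkin's formula, $\varepsilon\,\mathbb E_{x,v}\tau\le Cw(x)$. Hence (18) gives

$$\mathcal T\ge w\,(cr^{-d}-C)\qquad\text{where }w\ge24B\varepsilon.$$

It follows that $\mathcal T\ge c$, for all directions, on a ball of fixed small radius at a fixed small depth below $z$.

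A photon in $R_0$ reaches this ball with probability at least $c$. To see this, fix a small $\rho$ and any ball $B(y,3\rho)\subset R$. For large $\beta$, the function $f_0=e^{-\beta|x-y|^2}$ satisfies $\Delta f_0-K_1|\nabla f_0|\ge c$ on $\rho\le|x-y|\le3\rho$. For small $\varepsilon$, therefore, $\mathcal Lf_0^+\ge0$ there, and $f_0^+=f_0+O(\varepsilon)$. By optional stopping, a photon in $B(y,2\rho)$ reaches $\bar B(y,\rho)$ with probability at least $c$. Since $R$ is connected, a chain of boundedly many such balls proves the assertion.

Thus $\mathcal T\ge c$ on $R_0$. By the strong Markov property, $\mathcal T$ is everywhere at least $c$ times the probability of reaching $R_0$. Apply (18) again, now stopping on arrival in $R_0$, where $f^+$ is bounded. This gives

$$f^+\le C\mathcal T+C\,\mathbb P_{x,v}[\text{reach }R_0]\le C\mathcal T.$$

So $\mathcal T\ge c\Psi$ wherever $w\ge24B\varepsilon$.

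The same bound holds for every allowed initial pair. With probability at least $c$, a photon starting closer to the boundary scatters within its first $\varepsilon$ of flight. It then flies inward for a distance $O(\varepsilon)$, to a point with $w\ge24B\varepsilon$. This changes $\Psi$ by a bounded factor.

**From collisions to detection.** The expected number of collisions in $R_z$ is at least

$$k_-\varepsilon^{d-1}\mathcal T\ge c\varepsilon^{d-1}\Psi.$$

We claim that after any such collision, with probability at least $c$, the photon collides exactly twice more and exits through $D_z$.

Let $O$ be the ball of radius $\varepsilon$ centered at $z-M_4\varepsilon\hat n(z)$, with $M_4$ large. Require the next collision to occur in $O$. Require the last collision and its outgoing direction to lie in

$$\{(x'-tv',v'):\ (x',v')\in D_z,\ 0<t<\varepsilon\}.$$

By Assumptions 2.1(c), this set has phase-space measure at least $\theta^2\varepsilon^d$. Near $z$ the boundary is a graph with slope $O(\varepsilon)$, so all three flights stay in $R$ until the exit. They have length $O(\varepsilon)$. Along such flights the collision-to-collision density is at least $c\varepsilon^{-d}$, the direction densities are at least $k_-/k_+$, and the final survival probability is at least $c$. This proves the claim.

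For different collision indices these events are disjoint, since they specify different total numbers of collisions. Summing over the index proves the lemma. □
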